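\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Server-by-Server Analysis of Online Regularization
for Data Centers with Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data centers save energy by putting idle servers to sleep, but they pay to wake them up again. For heterogeneous data centers with convex non-decreasing operational costs, Zhang, Zheng and Shroff gave a regularization algorithm with competitive ratio $1+\beta/(e_0+C)$. Here $\beta$ is the largest unit switching cost, $e_0$ is a lower bound on the unit operational cost, and $C\in[0,\beta]$ depends on the input. Their analysis uses Lagrangian duality and entropy inequalities. We give a short proof that replaces both by one telescoping sum over an interval during which a server is awake. It yields the sharper ratio $(e_0+\beta)/(e_0+C)$ and does not need differentiable costs. We also give a short proof of their guarantee for positive linear costs, positive demands and a switching cost offset.
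\end{abstract}

\section{Introduction}\label{sec:intro}
Large online services run in many data centers, and both their traffic and the price of serving it change over the day. An operator can lower its electricity bill by sending work to the cheaper sites and letting unneeded servers sleep. Waking a server costs energy, time and wear, however. The ``right-sizing'' problem asks how to balance these two expenses without knowing the future.

Lin et al.~\cite{lin12,lin13} modeled this problem with a convex operational cost and a linear switching cost. For several data centers and no look-ahead, their guarantee is the ratio $1+\beta/e_0$ of the greedy algorithm. Zhang, Zheng and Shroff~\cite{zzs} improved it to $1+\beta/(e_0+C)$ by regularization. To prove this main theorem, they rewrite the offline problem with auxiliary variables, form a Lagrangian with four families of multipliers, and fit a dual solution to the KKT conditions of the online steps. A separate computation with the log-sum inequality shows that $C\ge0$.

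In this paper, we prove the same theorem for the same algorithm by following one server at a time. We view the slope of the regularizer as a toll on active servers. The tolls along an interval telescope, so a server's total toll between waking and sleeping is a difference of two numbers in $[0,\beta_i]$, where $\beta_i$ is the cost of waking it. The total is therefore at most $\beta_i$. For a server of the online algorithm, the two numbers are ordered, so the total is also non-negative. This one observation supplies the comparison with the offline optimum and both bounds on $C$.

We obtain two results.
\begin{enumerate}
\item For convex non-decreasing costs and no offset, we prove \cite[Theorem~IV.2]{zzs} with the sharper ratio $(e_0+\beta)/(e_0+C)$. The proof has no dual program, potential function or entropy inequality. It also avoids the assumption, implicit in the original proof and false in general, that the algorithm never provisions more than the demand.
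\item For positive linear costs and positive demands, we prove the offset guarantee \cite[Theorem~V.1]{zzs}, again without a dual program.
\end{enumerate}

Section~\ref{sec:related} reviews earlier analyses, and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:offset} treats the offset, Section~\ref{sec:num} works through an example, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
The closest work is~\cite{zzs}, which contains the only earlier proofs of the two theorems that we know of. It follows the primal-dual method of Buchbinder, Chen and Naor~\cite{bcn}, which Huang et al.~\cite{moe} have recently used for another convex allocation problem. Both algorithms below are from~\cite{zzs}. So is the lower bound $F(x)+G(x)\le\OPT$ in \eqref{eq:lower}, which appears there as the value of a dual solution. In our notation, the multiplier $\mu_{i,t}$ of~\cite{zzs} is $\beta_i-p_i(t-1)$.

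For metrical task systems and the $k$-server problem, Bubeck et al.~\cite{bcll} and Buchbinder et al.~\cite{bgmn} analyze regularization without an offline dual. They combine first-order optimality with a Bregman potential, and estimate its change separately under online and offline moves. We use the same standard optimality condition in Step~2 below. Step~3 takes the place of the potential and its estimates, and it bounds $C$ at the same time.

Dividing a provisioning problem among individual servers is also a known idea. Lu et al.~\cite{lca} and Tu et al.~\cite{tu} use it to design algorithms for a single data center. We use its continuous form, the layer-cake formula, only in the analysis. Our contribution is to apply it to the slopes of the regularizer.

\section{System Model}\label{sec:model}
There are $N$ data centers and $T$ time slots. Slot $t$ brings a demand $D(t)\ge0$, and the total demand $W=\sum_tD(t)$ is positive. The feasible dispatches in slot $t$ form the set
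\[
P_t=\Big\{s\in[0,\infty)^N:\ \sum_is_i\ge D(t)\Big\}.
\]
A \emph{schedule} is a sequence $y$ with $y(0)=0$ and $y(t)\in P_t$ for $1\le t\le T$.

Data center $i$ has a convex non-decreasing operational cost $f_{i,t}$ and a unit switching cost $\beta_i\ge0$. We write $\beta=\max_i\beta_i$ and fix any $e_0\ge0$ such that $f_{i,t}(s)\ge e_0s$ for all $i$, $t$ and $s\ge0$. Capacities may be expressed by the value $+\infty$. So that the minima below exist, we assume that the $f_{i,t}$ are lower semicontinuous and that some schedule has finite cost. The operational and switching costs of a schedule are
\begin{align*}
F(y)&=\sum_{i,t}f_{i,t}(y_i(t)),\\
M(y)&=\sum_{i,t}\beta_i\big(y_i(t)-y_i(t-1)\big)^+,
\end{align*}
where $a^+=\max\{a,0\}$. Every schedule has $F(y)\ge e_0W$. With \emph{offsets} $r_i(t)\ge0$, the switching cost is instead
\[
M_r(y)=\sum_{i,t}\beta_i\big(y_i(t)-y_i(t-1)-r_i(t)\big)^+.
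\]

The offline optima are $\OPT=\min_y[F(y)+M(y)]$ and $\OPT_r=\min_y[F(y)+M_r(y)]$. An online algorithm chooses $x(t)$ after seeing slots $1,\dots,t$. As in~\cite{zzs}, it knows in advance the extreme values, such as $D_{\max}$, that enter its parameters. Subscripts $\min$ and $\max$ denote extremes over all $i$ and $t$. Table~\ref{tab:not} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main Symbols}\label{tab:not}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$x$ & Online schedule (written $\tilde s$ in \cite{zzs})\\ \hline
$W$ & Total demand\\ \hline
$F(y)$ & Operational cost of schedule $y$\\ \hline
$M(y)$, $M_r(y)$ & Switching cost without and with offsets\\ \hline
$g_i(t)$ & Toll per server at data center $i$ in slot $t$\\ \hline
$p_i(t)$ & Sum of these tolls over slots $1,\dots,t$\\ \hline
$G(y)$ & Total toll of schedule $y$\\ \hline
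\end{tabular}
\end{table}

\section{Online Regularization without Offset}\label{sec:main}
In this section all offsets are zero. We recall the greedy benchmark and then analyze the algorithm of~\cite{zzs}.

\subsection{The Greedy Benchmark}
The greedy algorithm minimizes the operational plus switching cost of the current slot. For $e_0>0$ it is $(1+\beta/e_0)$-competitive~\cite{lin12}. We quote this bound only for comparison.

\subsection{The Regularization Algorithm and Its Analysis}
Fix $\epsilon>0$, and put $\delta=\epsilon/N$ and $\eta=\ln(1+D_{\max}/\delta)$. Algorithm~\ref{alg:one} replaces the switching cost in the greedy rule by
\[
R_{i,t}(s)=\frac{\beta_i}{\eta}\Big[(s+\delta)\ln\frac{s+\delta}{x_i(t-1)+\delta}-s\Big].
\]

\begin{algorithm}[t]
\caption{Regularization for Convex Costs \cite{zzs}}\label{alg:one}
\begin{algorithmic}[1]
\State $x(0)\gets0$
\For{$t=1,\dots,T$}
\State Choose $x(t)\in P_t$ to minimize
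\begin{equation}\label{eq:alg}
\sum_i\big[f_{i,t}(s_i)+R_{i,t}(s_i)\big]
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model} without offsets, let $x$ be the schedule of Algorithm~\ref{alg:one}, and let
\[
C=\frac1W\sum_{i,t}\frac{\beta_i}{\eta}\,x_i(t)\ln\frac{x_i(t)+\delta}{x_i(t-1)+\delta}.
\]
Then $0\le C\le\beta$. Whenever the denominator $e_0+C$ is nonzero,
\[
F(x)+M(x)\le\frac{e_0+\beta}{e_0+C}\,\OPT\le\Big(1+\frac{\beta}{e_0+C}\Big)\OPT .
\]
\end{theorem}

\begin{proof}
Let $p_i(t)=\frac{\beta_i}{\eta}\ln(1+x_i(t)/\delta)$. Define the \emph{toll}
\[
g_i(t)=R'_{i,t}(x_i(t))=p_i(t)-p_i(t-1),
\]
which may be negative, and let $G(y)=\sum_{i,t}g_i(t)y_i(t)$ be the total toll of a schedule $y$. Thus $G(x)=CW$.

\emph{Step 1: The algorithm pays for switching only when the demand is tight.}
If $g_i(t)>0$, then $x_i(t)>0$, and lowering $x_i(t)$ slightly would decrease \eqref{eq:alg}. Hence $\sum_jx_j(t)=D(t)\le D_{\max}$. Only in such a slot does $p_i$ rise or data center $i$ pay for switching. By the choice of $\eta$, it follows that
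\begin{equation}\label{eq:range}
0\le p_i(t)\le\beta_i\quad\text{and}\quad M(x)\le\beta W.
\end{equation}

\emph{Step 2: With tolls in place of switching costs, $x$ is optimal.}
Move $x(t)$ a fraction $\theta\downarrow0$ of the way to a point $s\in P_t$ of finite cost. By convexity of the $f_{i,t}$, the change in \eqref{eq:alg} is at most
\[
\theta\sum_i\big[f_{i,t}(s_i)-f_{i,t}(x_i(t))+g_i(t)(s_i-x_i(t))\big]+o(\theta).
\]
The change cannot be negative, so
\begin{equation}\label{eq:slot}
x(t)\text{ minimizes }\sum_i\big[f_{i,t}(s_i)+g_i(t)s_i\big]\text{ on }P_t.
\end{equation}

\emph{Step 3: Tolls telescope along each server.}
Take any schedule $y$. Label the servers of data center $i$ by reals $u\ge0$, and call server $u$ \emph{awake} in slot $t$ if $u<y_i(t)$. The servers awake in slot $t$ have measure $y_i(t)$, and the newly awake ones have measure $(y_i(t)-y_i(t-1))^+$. So $G(y)$ and $M(y)$ can be computed server by server, integrating over $u$ and summing over $i$.

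Let $[a,b]$ be a maximal interval of slots in which server $u$ is awake. It contributes $\beta_i$ to $M(y)$. To $G(y)$ it contributes
\begin{equation}\label{eq:tel}
\sum_{t=a}^bg_i(t)=p_i(b)-p_i(a-1),
\end{equation}
which is at most $\beta_i$ by \eqref{eq:range}. If $y=x$, then \eqref{eq:tel} is also non-negative, because $x_i(a-1)\le u<x_i(b)$. Therefore
\begin{equation}\label{eq:toll}
G(y)\le M(y)\ \text{ for every }y,\qquad G(x)\ge0.
\end{equation}

We now combine the steps. By \eqref{eq:toll} and \eqref{eq:range}, $0\le G(x)\le M(x)\le\beta W$, so $0\le C\le\beta$. For an optimal offline schedule $y$, \eqref{eq:slot} and \eqref{eq:toll} give
\begin{equation}\label{eq:lower}
\begin{aligned}
(e_0+C)W&\le F(x)+G(x)\\
&\le F(y)+G(y)\le\OPT.
\end{aligned}
\end{equation}
Using \eqref{eq:lower} first to bound $F(x)$ and then to bound $W$, we get
\begin{align*}
F(x)+M(x)&\le\OPT+(\beta-C)W\\
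&\le\frac{e_0+\beta}{e_0+C}\,\OPT.\qedhere
\end{align*}
\end{proof}

As in~\cite{zzs}, the value of $C$ depends on the input. If all $\beta_i$ are positive, then \eqref{eq:tel} is strictly positive for $y=x$, so $C>0$. In that case the denominator never vanishes, and the bound is strictly below $1+\beta/e_0$ on every input.

The proof also shows that this guarantee does not rely on entropy. Let $\phi$ be continuous and strictly increasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(D_{\max})\le1$. The argument applies unchanged to a regularizer with derivative $\beta_i[\phi(s)-\phi(x_i(t-1))]$, on setting $p_i(t)=\beta_i\phi(x_i(t))$ and $C=G(x)/W$. One example is the quadratic $\beta_i(s-x_i(t-1))^2/(2D_{\max})$.

\section{Online Regularization with Switching Cost Offset}\label{sec:offset}
We now allow offsets and take linear costs $f_{i,t}(s)=c_i(t)s$. The constants of~\cite{zzs} require $c_{\min}>0$ and $D_{\min}>0$, which we assume. As in their theorem, we set $\epsilon=D_{\min}$, so that $\eta=\ln(1+ND_{\max}/D_{\min})\ge\ln2$. Define\footnote{The formula for $K_c$ in \cite{zzs} contains $\beta_i$ with a free index. We take the maximum over $i$, as the proof there requires.}
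\begin{gather*}
\rho=\frac{r_{\max}\sum_i\beta_i}{c_{\min}D_{\min}},\qquad K_s=\frac1{1-\rho},\\
K_c=\max\Big\{\frac{4\beta D_{\max}}{r_{\min}c_{\min}},\,1\Big\},
\end{gather*}
where division by zero gives $+\infty$. Let $\Lambda=K_s$ if $1\le K_s\le K_c$, and $\Lambda=K_c$ otherwise. The guarantee is empty when $\Lambda=\infty$, so we take $\Lambda$ to be finite.

\begin{algorithm}[t]
\caption{Regularization for Linear Costs with Offset \cite{zzs}}\label{alg:two}
\begin{algorithmic}[1]
\If{$1\le K_s\le K_c$}
\State Run Algorithm~\ref{alg:one}
\Else
\State From $x(0)=0$, choose each $x(t)\in P_t$ to minimize
\begin{equation}\label{eq:algtwo}
\begin{gathered}
\sum_i\big[c_i(t)s_i+R_{i,t}(z_i)/K_c\big],\\
z_i=\max\{s_i-r_i(t),\,x_i(t-1)\}
\end{gathered}
\end{equation}
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:offset}
Let the costs be linear with $c_{\min}>0$, let $\epsilon=D_{\min}>0$, and let $\Lambda<\infty$. The schedule $x$ of Algorithm~\ref{alg:two} satisfies
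\[
F(x)+M_r(x)\le\Lambda\Big(1+2\ln\Big(1+N\frac{D_{\max}}{D_{\min}}\Big)\Big)\OPT_r .
\]
\end{theorem}

The proof in~\cite{zzs} builds a different dual solution for each branch of the algorithm. We argue directly. In the first branch, the offsets change the optimum by a factor of at most $1+\rho$, so \eqref{eq:lower} can be reused. In the second, the regularizer is so weak that it suffices to compare each decision with sending all the demand to the cheapest data center. The Appendix gives the complete proof.

\section{A Numerical Example}\label{sec:num}
Take $N=1$, $T=2$, $\epsilon=1$, $\beta=2$ and $f_{1,t}(s)=s$, with $e_0=1$, $D(1)=3$ and $D(2)=1/2$. Then $\eta=\ln4$ and $x(1)=3$. In slot~2 the derivative of \eqref{eq:alg} is $1+\log_2((s+1)/4)$, so $x(2)=1$. The tolls are $2$ and $-1$.

The servers $u\in[0,1)$ are awake in both slots and pay a toll of $1$. The servers $u\in[1,3)$ are awake only in the first slot and pay $2$. Hence $G(x)=5$ and $C=10/7$. The online cost is $10$ and $\OPT=19/2$, a ratio of $20/19$. Theorem~\ref{thm:main} bounds this ratio by $21/17$, while the bound of~\cite{zzs} is $31/17$.

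Here $\sum_tx(t)=4$ exceeds $W=7/2$. The proof in~\cite{zzs} identifies these two quantities, both in showing $C\le\beta$ and in the last inequality for the ratio. On this input that inequality would read $1+8/9\le1+14/17$, which is false. The theorem itself is unaffected, since Step~1 provides tightness in the slots where it is needed.

\section{Conclusion}\label{sec:conc}
We have reproved both competitive guarantees of Zhang, Zheng and Shroff without duality. For convex non-decreasing costs and no offset, the main point is that the slopes of the regularizer telescope while a server is awake. This gives the ratio $(e_0+\beta)/(e_0+C)$ together with $0\le C\le\beta$. Our treatment of offsets, like theirs, is limited to linear costs.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:offset}]
\textbf{Case 1: $1\le K_s\le K_c$.}
Here $0\le\rho<1$, and $x$ is the schedule of Algorithm~\ref{alg:one}. Let $\lambda_t=\min_i[c_i(t)+g_i(t)]$. By \eqref{eq:slot}, $x(t)$ minimizes the linear function $\sum_i[c_i(t)+g_i(t)]s_i$ on $P_t$. Hence $\lambda_t\ge0$, the minimum equals $\lambda_tD(t)$, and $c_i(t)+g_i(t)=\lambda_t$ whenever $x_i(t)>0$.

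We estimate the switching cost as in~\cite{bcn,zzs}. If $x_i(t)>x_i(t-1)$, the inequality $a-b\le a\ln(a/b)$ for $a,b>0$ gives
\begin{align*}
\beta_i\big(x_i(t)-x_i(t-1)\big)&\le\eta\,(x_i(t)+\delta)\,g_i(t)\\
&\le\eta\,(x_i(t)+\delta)\,\lambda_t.
\end{align*}
By Step~1, the demand is tight in every slot with a positive switching cost. The switching cost of slot $t$ is therefore at most $\eta(D(t)+\epsilon)\lambda_t\le2\eta\lambda_tD(t)$. Summing over $t$ and using \eqref{eq:lower},
\[
M_r(x)\le M(x)\le2\eta\,[F(x)+G(x)]\le2\eta\,\OPT.
\]
Also $F(x)\le\OPT$, by \eqref{eq:toll} and \eqref{eq:lower}. The total cost is thus at most $(1+2\eta)\OPT$.

The offsets save any schedule $y$ at most $Tr_{\max}\sum_i\beta_i=\rho\,Tc_{\min}D_{\min}\le\rho F(y)$. Hence $\OPT\le(1+\rho)\OPT_r\le K_s\OPT_r$, which settles this case.

\textbf{Case 2: otherwise.}
Now $\Lambda=K_c$ is finite, so $r_{\min}>0$. The function $R_{i,t}$ is non-decreasing on $[x_i(t-1),\infty)$. So \eqref{eq:algtwo} is strictly increasing in each $s_i$, and $\sum_ix_i(t)=D(t)$ in every slot. For $0\le s\le D_{\max}$, the inequality $(s-2r_{\min})^2\ge0$ and the definition of $K_c$ give
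\begin{equation}\label{eq:amgm}
\beta_i\big(s-r_i(t)\big)^+\le\frac{\beta s^2}{4r_{\min}}\le\frac{K_c\,c_{\min}}{16}\,s.
\end{equation}
Taking $s=x_i(t)$ and summing yields $M_r(x)\le K_c\,c_{\min}W/16$.

Next let $j$ minimize $c_j(t)$, and compare $x(t)$ with the dispatch that sends all of $D(t)$ to data center $j$. For that dispatch, each term $R_{i,t}(z_i)$ with $i\ne j$ takes its least possible value, $R_{i,t}(x_i(t-1))$. The term with $i=j$ exceeds its least value by at most $\beta_j(D(t)-r_j(t))^+$, because $R'_{j,t}\le\beta_j$ on $[0,D_{\max}]$. The minimality of $x(t)$ and \eqref{eq:amgm} give
\[
\sum_ic_i(t)x_i(t)\le c_j(t)D(t)+\frac{c_{\min}D(t)}{16}.
\]
Since $c_{\min}W\le\sum_tD(t)\min_ic_i(t)\le\OPT_r$ and $K_c\ge1$, we obtain
\[
F(x)+M_r(x)\le\frac{17+K_c}{16}\,\OPT_r\le\frac98K_c\,\OPT_r.
\]
Finally, $9/8<1+2\ln2\le1+2\eta$.
\end{proof}

\end{document}
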